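# When Does a Wasserstein Gradient Path Have Finite Length?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric path-finding methods compute a Wasserstein gradient flow by placing finitely many images at equal arc length between the initial distribution and equilibrium. This presupposes that the path has finite length. We determine when it does for the Fokker–Planck equation on $\mathbb R^d$. All initial distributions with finite free energy and second moment have paths of finite length if and only if the relative entropy decays exponentially, uniformly over these distributions. Otherwise a generic path has infinite length. The best constant in the inequality $\text{length}^2\le C\cdot\text{entropy}$ equals the half-life of the entropy up to universal factors. If the Hessian of the potential is bounded below, mere finiteness of all paths is equivalent to the logarithmic Sobolev inequality. For potentials growing like $|x|^\alpha$ with $0<\alpha<2$, we also identify the data with finite paths: they are those with a finite Lorentz $L^{2,1}$ moment. The $L^{2,q}$ moments then determine the rate at which $K$ images can resolve the path.

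## 1. Introduction

The free energy of a diffusing particle in a potential $V$ is
$$\mathcal F(\rho)=\int_{\mathbb R^d}(\rho\log\rho+V\rho)\,dx .$$
Its gradient flow for the quadratic Wasserstein distance $W$ is the Fokker–Planck equation
$$\partial_tp_t=\Delta p_t+\nabla\cdot(p_t\nabla V),\qquad p_0=\rho_0, \tag{1}$$
whose solutions approach the Gibbs measure as $t\to\infty$.

Liu and Zhou [15] treat the whole relaxation as one curve. Their GenWGP method replaces physical time by Wasserstein arc length and spreads the layers of a normalizing flow evenly along the curve. It then recovers physical time from a formula involving the total length. Both steps require this length to be finite.

Energy dissipation makes the speed square integrable on $[0,\infty)$, but finite length requires it to be integrable. We therefore ask: *for which potentials and initial distributions is the gradient path finite?*

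**Main contributions.**

1. **A two-sided length estimate.** The largest ratio of squared length to initial entropy is comparable to the entropy half-life, with factors independent of $V$ and $d$ (Theorem 1).
2. **A dichotomy.** Either all paths obey this uniform bound, or a generic path is infinite (Theorem 2). Under any lower Hessian bound, all paths are finite exactly when the logarithmic Sobolev inequality (LSI) holds (Corollary 3).
3. **A sharp condition on the initial distribution.** Under subquadratic confinement, the path has finite $q$-variation, $1\le q\le2$, exactly when $\rho_0$ has a finite $L^{2,q}$ moment (Theorem 4).

**Related work.**

**Sufficient conditions.** Otto and Villani [19] derive Talagrand's inequality from LSI by bounding the length of (1). Finite length follows in the same way from Łojasiewicz-type inequalities for other energies [5, 13, 17]. Finite-time length bounds appear in stochastic thermodynamics [18].

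**Converse results.** The converses in [5, 13, 19] assume a uniform transport inequality, together with convexity or a restriction on the size of the negative curvature. Bolte, Daniilidis, Ley and Mazet [7] characterize the Kurdyka–Łojasiewicz inequality by a uniform length bound on *piecewise* gradient curves. In Euclidean space, finiteness of individual curves does not suffice: convex functions with a minimizer have finite gradient curves [16] but may satisfy no such inequality [7]. Our hypothesis is only that individual paths are finite. In this respect Theorem 2 resembles Datko's theorem on linear semigroups [11].

**Entropy decay.** Under a lower Hessian bound, uniform entropy decay is known to be equivalent to LSI; see [8]. Our contribution is the implication from length to decay. For subquadratic potentials we use the interpolation method of Toscani and Villani [22].

Section 2 fixes notation. Sections 3 and 4 state the results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

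## 2. Background and Preliminaries

Throughout, $V\in C^\infty(\mathbb R^d)$, and $\pi=e^{-V}dx$ is a probability measure with finite second moment. Any other temperature can be absorbed into $V$ by rescaling time, which does not change the curve.

### 2.1 Entropy and length

A *density* is a probability density $f$ with respect to $\pi$, and we identify it with the measure $f\pi$. Let $P_t$ be the symmetric Markov semigroup generated by $\mathcal L=\Delta-\nabla V\cdot\nabla$. The solution of (1) with $\rho_0=f\pi$ is $(P_tf)\pi$. Put
$$H(f)=\int f\log f\,d\pi,\qquad I(f)=4\int|\nabla\sqrt f|^2d\pi,\qquad M(f)=\int|x|^2f\,d\pi .$$
Thus $H(f)=\mathcal F(f\pi)$. The set $\mathcal X$ of densities with $H+M<\infty$ contains all bounded densities and is preserved by $P_t$.

We use the following standard facts [2, 3, 4]. The functionals $H$, $I$ and $W^2$ are convex under mixtures. For $f\in\mathcal X$,
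$$H(P_tf)=\int_t^\infty I(P_sf)\,ds, \tag{2}$$
and the path has metric speed $\sqrt{I(P_tf)}$ for almost every $t$. Its length is therefore
$$L(f):=\sup_{0\le t_0<\dots<t_n}\sum_{i=1}^nW(P_{t_{i-1}}f,P_{t_i}f)=\int_0^\infty\sqrt{I(P_tf)}\,dt. \tag{3}$$
By Cauchy–Schwarz,
$$W(P_sf,P_tf)\le\int_s^t\sqrt{I(P_uf)}\,du\le\sqrt{(t-s)H(P_sf)}. \tag{4}$$

### 2.2 Functional inequalities

Let $C_{\rm len}$, $C_{\rm LS}$ and $C_{\rm P}$ be the best constants, possibly infinite, in
$$L(f)^2\le C_{\rm len}H(f),\qquad H(f)\le C_{\rm LS}I(f),\qquad \operatorname{Var}_\pi(u)\le C_{\rm P}\int|\nabla u|^2d\pi,$$
where $f\in\mathcal X$ and $u\in C_c^\infty$. The *entropy half-life* is
$$t_*=\inf\{t>0:\ H(P_tf)\le\tfrac12H(f)\text{ for all }f\in\mathcal X\}.$$
It is finite exactly when $H(P_tf)\le Ce^{-ct}H(f)$ on $\mathcal X$ for some $C,c>0$.

The entropy inequality $\int hf\,d\pi\le H(f)+\log\int e^hd\pi$ gives, for any Borel set $E$ and $\lambda>0$,
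$$\int_Ef\,d\pi\le\frac{H(f)+\log(1+e^\lambda\pi(E))}{\lambda}. \tag{5}$$
We also use the Rota–Stein maximal inequality [4, 21], valid for $1<p<\infty$:
$$\Big\|\sup_{t>0}P_tf\Big\|_{L^p(\pi)}\le\frac p{p-1}\|f\|_{L^p(\pi)}. \tag{6}$$

Finally, let $\psi(s)=s\log(1+s)$ and give $\mathcal X$ the metric
$$\mathsf d(f,g)=\int\big[(1+|x|^2)|f-g|+|\psi(f)-\psi(g)|\big]d\pi .$$
This metric is complete, as one sees by passing to almost everywhere convergent subsequences. Bounded densities are dense, by truncation.

## 3. Finite Length for All Initial Distributions

### 3.1 Length and entropy half-life

**Theorem 1 (Two-sided length estimate).** *There is a universal constant $c>0$ such that*
$$c\,t_*\le C_{\rm len}\le12\,t_* .$$
*Moreover, $C_{\rm P}\le4C_{\rm len}$.*

*Proof.* See Appendix A.2. ∎

The difficulty in the lower bound is that a solution may wait for a long time and then relax abruptly, at little cost in length. We average such a solution over its starting time. The averaged solution dissipates entropy slowly, and dissipating an amount $h$ at a rate at most $h/T$ requires length at least $\sqrt{hT}$.

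### 3.2 The dichotomy

**Theorem 2 (Finite length forces exponential decay).** *The following are equivalent:*

*(a) $L(f)<\infty$ for every $f\in\mathcal X$;*

*(b) $C_{\rm len}<\infty$;*

*(c) $t_*<\infty$.*

*If they fail, then $L=\infty$ on a dense $G_\delta$ subset of $\mathcal X$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Connection to the logarithmic Sobolev inequality

**Corollary 3 (Converse of the Otto–Villani length estimate).** *Suppose $\nabla^2V\ge-\kappa\,\mathrm{Id}$ for some $\kappa\ge0$. Then all paths starting in $\mathcal X$ have finite length if and only if $\pi$ satisfies LSI.*

*If $V$ is convex, then $C_{\rm len}$ and $C_{\rm LS}$ agree up to universal factors. In that case all paths are finite if and only if $\liminf_{|x|\to\infty}V(x)/|x|^2>0$.*

*Proof.* Under LSI we have $\sqrt I\le-2\sqrt{C_{\rm LS}}\,\frac d{dt}\sqrt H$ along the flow. Hence $C_{\rm len}\le4C_{\rm LS}$, as in [19].

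Conversely, the Bakry–Émery estimate $I(P_tf)\le e^{2\kappa t}I(f)$ [4] and (2) give $C_{\rm LS}\le2t_*e^{2\kappa t_*}$. Now apply Theorems 1 and 2.

A log-concave measure satisfies LSI exactly when $\int e^{c|x|^2}d\pi<\infty$ for some $c>0$ [6, 23]. This is equivalent to the growth condition, because convexity gives $V\le V(x)/2+C$ on the ball of radius $1/2$ about $x/2$. ∎

**Remark 1.** The quadratic and Styblinski–Tang potentials tested in [15] satisfy LSI, so those paths are finite. When $L(f)=\infty$, the exact flow has no absolutely continuous parametrization on $[0,1]$. It is then not an admissible curve for the geometric action of [15].

## 4. Paths under Subquadratic Confinement

### 4.1 A sharp moment condition

Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Assumption 1.** For some $0<\alpha<2$ and $c,C>0$,
$$x\cdot\nabla V\ge c\langle x\rangle^\alpha-C,\qquad|\nabla V|\le C\langle x\rangle^{\alpha-1},\qquad\Delta V\le C .$$

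The model case is $V=\langle x\rangle^\alpha+\text{const}$. Define the $q$-variation of the path by
$$L_q(f)=\sup_{0\le t_0<\dots<t_n}\sum_{i=1}^nW(P_{t_{i-1}}f,P_{t_i}f)^q,$$
so that $L_1=L$.

**Theorem 4 (Lorentz moment criterion).** *Let Assumption 1 hold, let $\rho_0=f\pi$ with $f\in\mathcal X$, and let $1\le q\le2$. Then*
$$L_q(f)<\infty\iff\int_1^\infty\big(r^2\rho_0(|x|>r)\big)^{q/2}\,\frac{dr}r<\infty .$$
*In particular $L_2(f)$ is always finite, and*
$$L(f)<\infty\iff\int_0^\infty\sqrt{\rho_0(|x|>r)}\,dr<\infty .$$

*Proof.* See Appendix A.4. ∎

The criterion depends on neither $\alpha$ nor $d$. Mass at distance $r$ moves on the time scale $r^{2-\alpha}$, so widely separated shells move at different times. Their contributions to the length add up, while the second moment controls only the sum of their squares.

### 4.2 Resolution by finitely many images

Partition $[0,\infty)$ into $K$ intervals and take the largest $W$-diameter among the corresponding pieces of the path. Let $\delta_K(f)$ be the infimum of this quantity over all such partitions.

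**Proposition 5 (Resolution rates).** *For every $f\in\mathcal X$ and $q\ge1$,*
$$\lim_{K\to\infty}K\delta_K=L,\qquad\delta_K\le2(2L_q/K)^{1/q}\ \ (K\ge2),\qquad L_q\le\sum_{K\ge1}\delta_K^q .$$

*Proof.* Cutting at equal arc length gives $K\delta_K\le L$. If $\liminf K\delta_K$ is finite, it bounds the one-dimensional Hausdorff measure of the path. By (2), the path is injective unless and until it reaches equilibrium. Each subarc has Hausdorff measure at least the distance between its endpoints, so the total measure is at least $L$.

For the second claim, assume $0<L_q<\infty$. Cut the path whenever its distance from the previous cut reaches $(2L_q/K)^{1/q}$. There are at most $K/2$ cuts.

For the third, observe that among any $K$ nonoverlapping time intervals, one contains none of $K-1$ given cut points in its interior. Hence the $K$-th largest increment of any partition is at most $\delta_K$. ∎

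Thus the rate $O(1/K)$ is available for all data exactly when $t_*<\infty$. Under Assumption 1 the rate $O(K^{-1/2})$ is always available.

## 5. Examples

### 5.1 Infinite paths in a convex potential

Let $V=\langle x\rangle+\text{const}$, and let $\rho_0$ have Lebesgue density proportional to
$$\langle x\rangle^{-d-2}\big(\log(1+\langle x\rangle)\big)^{-2\theta},\qquad\tfrac12<\theta\le1 .$$
This smooth datum belongs to $\mathcal X$, and $\rho_0(|x|>r)\asymp r^{-2}(\log r)^{-2\theta}$ for large $r$. By Theorem 4, for $1\le q\le 2$ we have $L_q<\infty$ exactly when $q\theta>1$. In particular $L=\infty$.

By Proposition 5, $\delta_K=O(K^{-\theta'})$ holds for every $\theta'<\theta$ and for no $\theta'>\theta$. So the general exponent $1/2$ cannot be improved.

### 5.2 Talagrand's inequality does not suffice

Since $W(f,1)\le L(f)$, Theorem 2 shows that finiteness of all paths implies Talagrand's inequality $W(f,1)^2\le CH(f)$. The converse fails even for bounded Hessian. The following example is a variant of the separation of Talagrand's inequality from LSI in [9].

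Let $Z=\{2^n:n\ge0\}$. Choose an even $V$ on $\mathbb R$ with bounded $V''$ and
$$1+\operatorname{dist}(x,Z)\le V'(x)\le3+\operatorname{dist}(x,Z)\qquad(x\ge1).$$
For $x\ge1$, the interval $[x,x+u]$ contains an open interval of length $u/4$ that avoids $Z$. Hence $V(x+u)-V(x)\ge u^2/64$, and
$$\pi([x+u,\infty))\le e^{-u^2/64}\pi([x,\infty)).$$
The monotone map $\mathsf T$ from the two-sided exponential law to $\pi$ therefore satisfies $|\mathsf T(s)-\mathsf T(t)|\le C\sqrt{1+|s-t|}$. The Poincaré inequality holds because $V'\ge1$ on $[1,\infty)$. By Gozlan's theorem [12], these two properties together are equivalent to Talagrand's inequality.

However, the laws $\mathcal N(2^n,1)$ have bounded $I$ and unbounded $H$. So LSI fails, and a generic path is infinite.

### 5.3 Finite paths without LSI

The Hessian bound in Corollary 3 cannot be dropped. The reason is the known fact that uniform ergodicity does not imply LSI [10].

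Let $J_n=[n,n+n^{-2}]$ for $n\ge3$. Take a smooth $h\ge1$ with $h=1$ on each $J_n$ and $h(x)\ge x^5$ outside the $n^{-2}$-neighbourhoods of these intervals. Choose an even $\pi$ with $\pi([x,\infty))$ proportional to $\exp(-\int_1^xh)$ for $x\ge1$.

The mean hitting time of $[-1,1]$ from $x>1$ is $\int_1^xdz/h(z)$, which is bounded in $x$. The transition kernel $k_t$ with respect to $\pi$ is continuous and positive. The strong Markov property thus gives a time $t$ with $\inf\{k_t(x,z):x\in\mathbb R,\ |z|\le1\}>0$. By symmetry, $k_{2t}\ge\delta>0$ everywhere. Convexity then gives $H(P_{2t}f)\le(1-\delta)H(f)$, so all paths are finite.

On the other hand, the normalized square of a bump function on $J_n$ has $I=O(n^4)$ and $H\ge\log(1/\pi(J_n))\ge cn^6$. Thus LSI fails.

## 6. Conclusion

For the Fokker–Planck equation, the existence of an arc-length parametrization for every path is equivalent to a functional inequality. That inequality lies strictly between LSI and Talagrand's inequality, and it coincides with LSI when the Hessian is bounded below. Under subquadratic confinement, the tails of the initial distribution determine both finiteness of length and the achievable resolution exponent. Our proofs use the linearity of (1), and they do not cover the interaction and porous-medium energies also considered in [15].

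## Appendix A. Proofs

Spatial integrals and norms are with respect to $\pi$ unless another measure is shown.

### A.1 Two lemmas

For $T>0$, let $\nu(ds)=T^{-1}e^{-s/T}ds$ on $(0,\infty)$, and set
$$\mathcal A_Tg=\int_0^\infty P_sg\,\nu(ds)=(1-T\mathcal L)^{-1}g .$$
The first lemma compares averaged and fixed times, as Aldous [1] did for mixing in total variation. Its second part uses the bound on mutual information by the Shtarkov integral [20].

**Lemma 1.** *Let $g\le B$ be a density, where $B\ge e^2$. Then*

*(i) $I(P_t\mathcal A_Tg)\le H(g)/T$ for almost every $t$;*

*(ii) $H(P_Tg)\le2H(\mathcal A_Tg)+2\log(e\log B)$.*

*Proof.* (i) Put $u=P_t\mathcal A_Tg$. Splitting the time integral at $h>0$ gives
$$u=e^{-h/T}P_hu+(1-e^{-h/T})v,$$
where $v$ is a mixture of densities $P_sg$. By convexity, $H(v)\le H(g)$ and $H(u)-H(P_hu)\le(h/T)H(g)$. Divide by $h$, let $h\to0$ and use (2).

(ii) Let $g^*=\sup_{s>0}P_sg$. By Jensen's inequality,
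$$\int H(P_sg)\,\nu(ds)-H(\mathcal A_Tg)=\iint P_sg\log\frac{P_sg}{\mathcal A_Tg}\,d\nu\,d\pi\le\int\mathcal A_Tg\log\frac{g^*}{\mathcal A_Tg}\le\log\int g^* .$$
Choose $p$ with $p/(p-1)=\log B$. Then $\|g\|_p\le B^{1-1/p}=e$, so (6) gives $\int g^*\le e\log B$. Finally, $H(P_sg)\ge H(P_Tg)$ for $s\le T$, and $\nu((0,T])>1/2$. ∎

**Lemma 2.** *Suppose that for some $S>0$ and $B_0$,*
$$H(P_Sg)\le\tfrac1{100}\log B\quad\text{for all }B\ge B_0\text{ and all densities }g\le B. \tag{7}$$
*Then $C_{\rm P}<\infty$ and $t_*\le\max\{S,c_0C_{\rm P}\}$, where $c_0$ depends only on $B_0$.*

*Proof.* Put $a_0=\max\{B_0,e^{100}\}$.

**Step 1: The Poincaré inequality.** Let $Q(dx,dy)=\pi(dx)P_S(x,dy)$, a symmetric measure. If $0<\pi(E)\le1/a_0$, apply (7) to $g=\mathbf 1_E/\pi(E)$. Then (5), with $\lambda=\log(1/\pi(E))$, gives $\int_EP_Sg\le1/2$. That is, $Q(E\times E^c)\ge\pi(E)/2$.

We now use the Cheeger argument of [14]. Choose a ball $D$ with $\pi(D^c)\le1/a_0$, and let $v$ be a bounded Lipschitz function vanishing on $D$. Integrating over the level sets of $v^2$ and applying Cauchy–Schwarz gives
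$$\|v\|_2^2\le\iint|v(x)^2-v(y)^2|\,dQ\le2\|v\|_2\big(2\langle v,(1-P_S)v\rangle\big)^{1/2}.$$
Since $1-P_S\le-S\mathcal L$, we get $\|v\|_2^2\le8S\int|\nabla v|^2$.

Apply this to $v=\chi u$, where the cutoff $\chi$ vanishes on $D$ and equals $1$ outside a larger ball $D'$. This gives
$$\int u^2\le C\int|\nabla u|^2+C\int_{D'}u^2 .$$
Subtract from $u$ its mean on $D'$ and use the Poincaré inequality on $D'$. Hence $C_{\rm P}<\infty$.

**Step 2: Large values of the density.** Fix $f\in\mathcal X$, and write $\Psi_f(a)=\int(f-a)_+$. For $a\ge a_0$, decompose
$$f=\min(f,a)+u+(f-a^8)_+ .$$
Then $0\le u\le a^8$ and $m:=\int u\le\Psi_f(a)\le1$. If $m>0$, put $w=P_S(u/m)$. By (7),
$$\log\frac am\int_{\{w>a/m\}}w\le H(w)+1\le\frac8{100}\log\frac am+1 .$$
As $\log(a/m)\ge100$, this yields $\int(P_Su-a)_+\le m/8$. Consequently
$$\Psi_{P_Sf}(2a)\le\tfrac18\Psi_f(a)+\Psi_f(a^8). \tag{8}$$

Let $\Phi(x)=x\log x-x+1$, so that $H(f)=\int\Phi(f)$. Split $\Phi=\Phi_1+\Phi_2$, where
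$$\Phi_2(x)=\int_{2a_0}^\infty(x-a)_+\frac{da}a .$$
Note that $\int_1^\infty\Psi_f(a)\,da/a=\int_{\{f>1\}}\Phi(f)\le H(f)$. Integrating (8) against $da/a$ over $[a_0,\infty)$ gives
$$\int\Phi_2(P_tf)\le\tfrac18H(f)+\tfrac18H(f)=\tfrac14H(f) \tag{9}$$
for $t=S$. Since $\Phi_2$ is convex, (9) holds for all $t\ge S$.

**Step 3: Moderate values.** Put $\ell=\log(2a_0)$. The function $\Phi_1$ equals $\Phi$ on $[0,2a_0]$ and is affine with slope $\ell$ beyond. Hence $\Phi_1(x)\le\min\{(x-1)^2,\ell|x-1|\}$. Considering separately $|z|\le|y|$ and $|z|>|y|$, we obtain
$$\Phi_1(1+y+z)\le4y^2+2\ell|z| .$$

Let $\Lambda=e^{32\ell}$. Write $f=1+y+z$, where $y$ and $z$ are obtained from $\min(f,\Lambda)$ and $(f-\Lambda)_+$ by subtracting their means. We have $\Phi''\ge1/\Lambda$ on $(0,\Lambda]$ and $\Phi(x)\ge(x-\Lambda)_+\log\Lambda$. Therefore
$$\|y\|_2^2\le2\Lambda H(f),\qquad\|z\|_1\le\frac{2H(f)}{\log\Lambda}.$$
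The spectral gap and $L^1$ contraction give
$$\int\Phi_1(P_tf)\le\big(8\Lambda e^{-2t/C_{\rm P}}+\tfrac18\big)H(f).$$
This is at most $H(f)/4$ once $t\ge\frac12C_{\rm P}\log(64\Lambda)$. Adding (9) completes the proof. ∎

### A.2 Proof of Theorem 1

If $t_*<\infty$, apply (4) on the intervals $[nt_*,(n+1)t_*]$:
$$L(f)\le\sum_{n\ge0}\sqrt{t_*2^{-n}H(f)}\le\sqrt{12\,t_*H(f)} .$$

Conversely, suppose $C_{\rm len}<\infty$, and let $g$ be a bounded density. By (2), (3) and Lemma 1(i),
$$H(\mathcal A_Tg)\le\sqrt{H(g)/T}\;L(\mathcal A_Tg)\le\sqrt{H(g)/T}\,\sqrt{C_{\rm len}H(\mathcal A_Tg)} .$$
Thus
$$H(\mathcal A_Tg)\le\frac{C_{\rm len}}TH(g). \tag{10}$$

Take $T=4C_{\rm len}$ and $g=1+\varepsilon h$, with $h$ bounded and of mean zero. Letting $\varepsilon\to0$ gives $\|(1-T\mathcal L)^{-1}h\|_2\le\frac12\|h\|_2$. By the spectral theorem, $C_{\rm P}\le4C_{\rm len}$.

Next take $T=1000\,C_{\rm len}$. For $g\le B$ with $B\ge e^2$, inequality (10) and Lemma 1(ii) give
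$$H(P_Tg)\le\tfrac2{1000}\log B+2\log(e\log B).$$
So (7) holds with $S=T$ and a universal $B_0$. Lemma 2 bounds $t_*$ by a universal multiple of $C_{\rm len}$. ∎

### A.3 Proof of Theorem 2

Theorem 1 gives (c)⇔(b), and (b)⇒(a) is immediate. The semigroup is continuous on $L^1$, and $W$ is lower semicontinuous under weak convergence. By (3), the sets $\{L\le N\}$ are therefore closed in $\mathcal X$. By Baire's theorem, it suffices to prove that $t_*<\infty$ whenever one of them has nonempty interior.

Suppose then that $L\le N$ near a bounded density $f_0$, where $N\ge1$. Since $0\le\psi'(s)\le1+\log(1+s)$, every $g\in\mathcal X$ and $\varepsilon\in(0,1)$ satisfy
$$\mathsf d\big((1-\varepsilon)f_0+\varepsilon g,\,f_0\big)\le C\varepsilon\big(1+H(g)+M(g)\big),$$
with $C$ depending on $f_0$. Hence there is $\eta\in(0,1)$ such that
$$L\big((1-\varepsilon)f_0+\varepsilon g\big)\le N\quad\text{whenever}\quad\varepsilon\big(1+H(g)+M(g)\big)\le\eta . \tag{11}$$

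**Step 1: $\pi$ has Gaussian tails.** Define
$$\varphi_R(x)=\min\{(|x|-R)_+,R\},\qquad G_R(f)=\Big(\int\varphi_R^2f\Big)^{1/2}.$$
Since $\varphi_R$ is $1$-Lipschitz,
$$|G_R(f)-G_R(g)|\le W(f,g). \tag{12}$$
Also $\int\varphi_R^2\to0$ as $R\to\infty$, because $\pi$ has finite second moment.

Let $g_R$ be the normalized indicator of $E_R=\{2R\le|x|<4R\}$, so that $H(g_R)=\log(1/\pi(E_R))$. Suppose for contradiction that $\liminf_{R\to\infty}H(g_R)/R^2=0$.

Fix $n$, and put $a^2=\eta/(18n)$, $t_0=0$ and $R_0=1$. We choose $R_j$ and $t_j$ inductively for $j=1,\dots,n$, writing $g_j=g_{R_j}$ and $m_j=a^2/R_j^2$. First choose $R_j$ with
$$R_j^2\ge64nR_{j-1}^2,\qquad(1+4t_{j-1})H(g_j)\le R_j^2,\qquad\Big\|f_0+\sum_{i<j}m_ig_i\Big\|_\infty\int\varphi_{R_j}^2\le\frac{a^2}{64}.$$
Since $P_tg_j\to1$ in $L^1$, we can then choose $t_j>t_{j-1}$ with $m_jG_{R_j}(P_{t_j}g_j)^2\le a^2/32$.

Put $f=(1-\sum_jm_j)f_0+\sum_jm_jg_j$. We have $1+H(g_j)+M(g_j)\le18R_j^2$, so convexity of $H$ and (11) give $L(f)\le N$.

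By (4), $W(g_j,P_{t_{j-1}}g_j)\le R_j/2$. Since $G_{R_j}(g_j)=R_j$, inequality (12) gives
$$G_{R_j}(P_{t_{j-1}}f)\ge\sqrt{m_j}\,R_j/2=a/2 .$$
At time $t_j$, we bound separately the earlier components (including $f_0$), the $j$-th component and the later ones:
$$G_{R_j}(P_{t_j}f)^2\le\frac{a^2}{64}+\frac{a^2}{32}+R_j^2\sum_{i>j}m_i\le\frac{a^2}{16}.$$
By (12), each interval $[t_{j-1},t_j]$ carries length at least $a/4$. Hence $N\ge na/4=\frac14\sqrt{n\eta/18}$, which is false for large $n$.

It follows that $\pi(E_R)\le e^{-cR^2}$ for some $c>0$ and all large $R$. So $\int e^{c'|x|^2}<\infty$ for some $c'>0$, and the entropy inequality gives $M(g)\le C(1+H(g))$. Consequently there is $\sigma\in(0,1)$ such that (11) applies with $\varepsilon=\sigma/\log B$, for every $B\ge e^2$ and every density bounded by $B$.

**Step 2: Verification of (7).** Choose $\tau$ with $H(P_\tau f_0)\le\sigma/1000$, and set $T=10^6N^2/\sigma$. Given a density $g\le B$ with $B\ge e^2$, put
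$$\varepsilon=\sigma/\log B,\qquad f=(1-\varepsilon)f_0+\varepsilon\mathcal A_Tg .$$
Then $L(f)\le N$, because $\mathcal A_Tg\le B$. Convexity of $I$ and Lemma 1(i) give $I(P_tf)\le I(P_tf_0)+\sigma/T$ for almost every $t$. Therefore
$$I(P_tf)\le I(P_tf_0)+\min\{I(P_tf),\sigma/T\}\le I(P_tf_0)+\sqrt{\sigma/T}\sqrt{I(P_tf)} .$$
Integrating over $[\tau,\infty)$ yields
$$H(P_\tau f)\le H(P_\tau f_0)+N\sqrt{\sigma/T}\le2\sigma/1000 .$$

Superadditivity of $x\log x$ gives $H((1-\varepsilon)u+\varepsilon v)\ge\varepsilon H(v)-\varepsilon\log(e/\varepsilon)$ for densities $u,v$. Hence
$$H(\mathcal A_TP_\tau g)\le\tfrac2{1000}\log B+\log\frac{e\log B}\sigma .$$
Applying Lemma 1(ii) to $P_\tau g\le B$, we conclude that
$$H(P_{T+\tau}g)\le\tfrac4{1000}\log B+4\log\frac{e\log B}\sigma .$$
The numbers $T,\tau,\sigma$ do not depend on $g$ or $B$. So (7) holds with $S=T+\tau$ and a sufficiently large $B_0$. Lemma 2 gives $t_*<\infty$. ∎

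### A.4 Proof of Theorem 4

Put $\gamma=2-\alpha$ and $s=\alpha+3\gamma=2+2\gamma$. Unless stated otherwise, constants depend only on $V$ and $d$. Assumption 1 implies $c\langle x\rangle^\alpha-C\le V\le C\langle x\rangle^\alpha$.

**Lemma 3.** *If $g\in\mathcal X$ is supported in $\{\langle x\rangle\le r\}$, then for $t\ge1$,*
$$H(P_tg)\le C\min\{r^\alpha,\ r^st^{-3}+t^{-2}\}. \tag{13}$$
*Consequently $L(P_1g)\le Cr$.*

*Proof.* **Step 1: Smoothing and moments.** The map $w\mapsto we^{-V/2}$ conjugates $\mathcal L$ to $\Delta-U$, where $U=|\nabla V|^2/4-\Delta V/2\ge-C$. By the Feynman–Kac formula, the kernel of $P_2$ with respect to $\pi$ is at most $Ce^{(V(x)+V(y))/2}$. Hence
$$H(P_1g)\le\log\|P_1g\|_2^2=\log\langle g,P_2g\rangle\le Cr^\alpha,$$
which proves the first bound in (13). Moreover $\mathcal L\langle x\rangle^s\le C$, so
$$\int\langle x\rangle^sP_tg\le r^s+Ct. \tag{14}$$

**Step 2: An inequality of Toscani–Villani type.** We claim that every density $f$ and every $R\ge1$ satisfy
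$$H(f)\le C_1\Big(R^\gamma I(f)+R^{-3\gamma}\int\langle x\rangle^sf\Big). \tag{15}$$
Assume the right side is finite. The computations below are first made for compactly supported $w$ and then extended by cutoffs.

Let $Y=x\langle x\rangle^{\alpha-2}$. Integration by parts gives
$$\int w^2(Y\cdot\nabla V-\operatorname{div}Y)=2\int w\,Y\cdot\nabla w .$$
Here $Y\cdot\nabla V-\operatorname{div}Y\ge c\langle x\rangle^{2\alpha-2}-C\langle x\rangle^{\alpha-2}$ and $|Y|\le\langle x\rangle^{\alpha-1}$. By Young's inequality, there is a fixed ball $D$ such that
$$\int w^2\langle x\rangle^{2\alpha-2}\le C\int|\nabla w|^2+C\int_Dw^2 .$$
Take $w=\sqrt f-\pi(D)^{-1}\int_D\sqrt f$. The subtracted constant is at most $\pi(D)^{-1/2}$. Using the Poincaré inequality on $D$, we obtain
$$\int w^2\langle x\rangle^{2\alpha-2}\le CI(f),\qquad\int w^2\langle x\rangle^s\le C\int\langle x\rangle^sf. \tag{16}$$

The Euclidean logarithmic Sobolev inequality gives $\int v^2\log v^2\,dx\le\int|\nabla v|^2dx+C$ when $\int v^2dx=1$. Apply it to $v=we^{-V/2}/\|w\|_2$, and use $U\ge-C$ and $V\le C\langle x\rangle^\alpha$. This yields
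$$\operatorname{Ent}(w^2):=\int w^2\log\frac{w^2}{\|w\|_2^2}\le\int|\nabla w|^2+C\int w^2\langle x\rangle^\alpha .$$
Rothaus's lemma [4] gives $H(f)\le\operatorname{Ent}(w^2)+2\int w^2$. Now (15) follows from (16) and the pointwise bound
$$\langle x\rangle^\alpha\le R^\gamma\langle x\rangle^{2\alpha-2}+R^{-3\gamma}\langle x\rangle^s .$$

**Step 3: Decay and length.** For $t\ge\max\{1,4C_1\}$, apply (15) to $P_tg$ with $R^\gamma=t/(4C_1)$. Together with (2) and (14), this gives
$$\frac d{dt}\big(t^4H(P_tg)\big)\le C(r^s+t)\quad\text{for almost every such }t.$$
Integrating and using Step 1 proves (13). Finally, (4) on dyadic intervals gives
$$L(P_1g)\le C\sum_{1\le2^j\le r^\gamma}2^{j/2}r^{\alpha/2}+C\sum_{2^j>r^\gamma}\big(r^{1+\gamma}2^{-j}+2^{-j/2}\big)\le Cr .\qquad∎$$

*Proof of Theorem 4.* Write $f=\sum_{k\ge0}m_kg_k$, where $g_k\in\mathcal X$ is supported in $\{2^k\le\langle x\rangle<2^{k+1}\}$. Put $b_k=2^k\sqrt{m_k}$. This sequence is bounded, because $M(f)<\infty$. Since
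$$m_k^{q/2}\le\Big(\sum_{j\ge k}m_j\Big)^{q/2}\le\sum_{j\ge k}m_j^{q/2},$$
the integral in the theorem is finite exactly when $b\in\ell^q$.

**Sufficiency.** By convexity of $W^2$ and $q\le2$,
$$W(P_tf,P_{t'}f)^q\le\sum_km_k^{q/2}\,W(P_tg_k,P_{t'}g_k)^q .$$
Sum over a partition of $[1,\infty)$, and use $q\ge1$ and Lemma 3:
$$L_q(P_1f)\le\sum_km_k^{q/2}L(P_1g_k)^q\le C\sum_kb_k^q .$$
The path on $[0,1]$ has finite length by (4). Thus $b\in\ell^q$ implies $L_q(f)<\infty$.

**Necessity.** Suppose $L_q(f)<\infty$. For $k\ge2$ put $r=2^k$ and $R=r/4$. We compare $G_R$ at the times $t_k=c_1r^\gamma$ and $t_k'=Ar^\gamma$, where $c_1<1\le A$ will be fixed below.

Start the diffusion generated by $\mathcal L$ in the $k$-th shell. While it stays within $r/4$ of its starting point, it satisfies $r/2\le|X_t|\le3r$, and its drift is at most $Cr^{\alpha-1}$. Fix $c_1$ so small that this drift contributes at most $r/8$ by time $t_k$. By Doob's inequality, after decreasing $c_1$, the Brownian part stays below $r/8$ up to time $t_k$ with probability at least $1/2$. On that event $\varphi_R(X_{t_k})=R$. Therefore
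$$G_R(P_{t_k}f)\ge\frac r4\sqrt{m_k/2}\ge\frac{b_k}6. \tag{17}$$

For $E=\{|x|>R\}$ we have $\pi(E)\le Ce^{-2cr^\alpha}$ with some $c>0$. Apply (5) with $\lambda=cr^\alpha$, and then (13):
$$\int_EP_{t_k'}g_j\le\min\big\{1,\ CA^{-3}2^{(j-k)s}\big\}+Cr^{-2-\gamma},$$
where $C$ does not depend on $A$. Multiply by $r^2m_j$, sum over $j$ and take square roots. Since $\varphi_R\le r\mathbf 1_E$, this gives
$$G_R(P_{t_k'}f)\le\sum_{j\ge0}\omega_{j-k}b_j+C2^{-k\gamma/2},\qquad\omega_n=\min\{2^{-n},\ CA^{-3/2}2^{\gamma n}\}. \tag{18}$$
By dominated convergence, we can fix $A$ with $\sum_{n\in\mathbb Z}\omega_n\le1/12$.

Define $(\Omega b)_k=6\sum_{j\ge0}\omega_{j-k}b_j$. This positive operator has norm at most $1/2$ on both $\ell^\infty$ and $\ell^q$. By (12), (17) and (18), we have $b\le\Omega b+\xi$, where $\xi_k=b_k$ for $k=0,1$ and
$$\xi_k=6\,W(P_{t_k}f,P_{t_k'}f)+C2^{-k\gamma/2}\qquad(k\ge2).$$

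Choose an integer $n$ with $2^{n\gamma}>A/c_1$. The intervals $[t_k,t_k']$ are disjoint when $k$ ranges over one residue class modulo $n$. Hence $L_q(f)<\infty$ implies $\xi\in\ell^q$. Since $b$ is bounded, iterating $b\le\Omega b+\xi$ gives
$$b\le\sum_{i\ge0}\Omega^i\xi\in\ell^q .\qquad∎$$
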